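# Total-Order Planning, Partial-Order Planning and Consistent Heuristics: Simulations and Separations

Claude

*Autonomous unpublished manuscript*

## Abstract

Comparisons of partial-order and total-order planning usually set one algorithm against another, leaving open whether a better heuristic would reverse the outcome. We compare the two styles under ideal control, measuring the work needed to show that a propositional STRIPS problem has no solution, or none below a given length. Any total-order plan-space search of size $N$, even one that generalizes and remembers its failures, compiles into a consistent state-space heuristic of circuit size $O(N^3)$ that proves the same bound. Any partial-order search tree that proves unsolvability compiles into a heuristic of size $N^{O(\log N)}$, and this is tight for monotone heuristics. A causal-link planner that generalizes and remembers partially ordered failures can do much more: on suitably padded problems it simulates Frege proofs. On some problems it is therefore exponentially more efficient than its total-order counterpart, and than A\* with any consistent monotone heuristic. Unless Blum integers can be factored by polynomial-size circuits, a superpolynomial advantage remains against all consistent heuristics.

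## 1. Introduction

Partial-order planning rests on the idea that ordering decisions should wait until they are needed. Minton, Bresina and Drummond (1994) gave this idea an exact form. They showed that the search tree of a partial-order planner, UA, is never larger than that of a matching total-order planner, TO, and can be exponentially smaller. They also found reasons for doubt. In their experiments the advantage vanished under some search strategies, and a simple heuristic mattered more than the representation of plans. The field has since moved largely to heuristic search through states.

The question behind their study remains. Do postponed orderings provide anything that a sufficiently good heuristic cannot? If so, how much do they provide, and what must a planner do to obtain it?

These questions need a measure that ideal control does not trivialize. A well-guided planner can walk straight to a solution, but it still has to work to show that there is no solution, or no shorter one. We call the record of this work a *refutation*. We then ask how large a consistent heuristic must be in order to reach the same conclusion without search. Table 1 gives the answer for proofs of unsolvability.

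| | Search trees | Search with remembered failures |
|---|---|---|
| Total order | $O(N^3)$ | $O(N^3)$ |
| Partial order | $N^{\Theta(\log N)}$ | $2^{N^{\Theta(1)}}$ |

Table 1: Worst-case size of a monotone heuristic that replaces a refutation of size $N$

The table needs no unproved assumptions. Its upper bounds also hold for unrestricted Boolean circuits. Against unrestricted circuits we obtain a superpolynomial lower bound in the last cell, assuming that factoring is hard. The separations carry over to optimal planning on solvable problems.

We first define the planners and the heuristics. We then show that total-order search can be replaced by a heuristic because a totally ordered plan can be divided into a past and a future in only a few ways. Next we determine the advantage of partial orders in tree search, and show how memory enlarges it. Finally, we extend the separations and state their limits.

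## 2. Background

We treat a planner as a proof system, much as clause-learning solvers are studied through resolution (Beame, Kautz, & Sabharwal, 2004). This removes the search strategy from the comparison.

A *Frege system* is a textbook propositional calculus: a finite, sound and implicationally complete set of rule schemes over $\wedge,\vee,\neg$. All such systems are polynomially equivalent (Cook & Reckhow, 1979). A Frege refutation of a CNF formula derives a formula $v\wedge\neg v$ from its clauses.

Let $A(x,y)\wedge B(x,z)$ be an unsatisfiable CNF, where $x,y,z$ are disjoint lists of variables. A circuit *separates* the pair if it outputs 0 on each assignment $\alpha$ for which $A(\alpha,y)$ is satisfiable, and 1 on each $\alpha$ for which $B(\alpha,z)$ is satisfiable. By a *monotone circuit* we mean a monotone real circuit, whose gates are constants or arbitrary nondecreasing real functions of two arguments. We use two known results.

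**Clique Fact** (Buss, 1987; Pudlák, 1997): There are pairs $A_n,B_n$ with Frege refutations of size $n^{O(1)}$, and with $x$ occurring only positively in $B_n$, for which every separating monotone circuit has size $2^{\Omega((n/\log n)^{1/3})}$.

Here $x$ is a graph on $n$ vertices, $B_n$ says that it has a $k$-clique, and $A_n$ says that it has a $(k-1)$-coloring, for $k=\lfloor\frac18(n/\log n)^{2/3}\rfloor$. The refutation is by the pigeonhole principle.

**Factoring Fact** (Bonet, Pitassi, & Raz, 2000): There is a family of pairs with polynomial-size Frege refutations that has no polynomial-size separating Boolean circuits, unless Blum integers can be factored by polynomial-size circuits.

## 3. Terminology

A *problem* has a set $F$ of propositions, an initial state $I\subseteq F$, goals $G\subseteq F$, and operators. An operator $o$ has preconditions $\mathrm{pre}(o)$ and disjoint sets $\mathrm{add}(o)$ and $\mathrm{del}(o)$. It applies in a state $s\supseteq\mathrm{pre}(o)$ and yields $s[o]=(s\setminus\mathrm{del}(o))\cup\mathrm{add}(o)$.

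A *plan* is a set of steps with a strict partial order $\prec$ and a set of causal links. Its first step, *start*, adds $I$. Its last step, *finish*, has preconditions $G$. The other steps are instances of operators, and their number is the plan's *length*. A *link* $(a,p,b)$ requires that $a\prec b$, that $a$ add $p$, and that $p$ be a precondition of $b$. We call $a$ its *provider*. The *width* of a plan is its largest number of mutually unordered steps.

A *heuristic* $h$ maps states to $\mathbb N\cup\{\infty\}$. It is *consistent* if it is zero on goal states and $h(s)\le 1+h(s[o])$ whenever $o$ applies in $s$. A *certificate for $L$* is a consistent heuristic with $h(I)\ge L$. It shows that no solution is shorter than $L$, and for $L=\infty$ that there is no solution.

A heuristic has *size* at most $S$ if every test "$h(s)<\theta$", for $\theta\in\mathbb N\cup\{\infty\}$, is computed from the bits of $s$ by a Boolean circuit with at most $S$ gates. *Monotone size* is defined in the same way with monotone circuits. Size measures the cost of evaluating a heuristic, including any stored tables. Designing it is free, and it may be tailored to a single problem. Critical-path heuristics (Haslum & Geffner, 2000), pattern databases over sets of propositions, and sums and maxima of these have monotone size polynomial in the problem and their tables.

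Certificates also account for heuristic search. Let $g(s)$ be the distance from $I$ to $s$, and let $L$ be the optimal solution length, possibly $\infty$. With a consistent $h$, A\* expands every state for which $g(s)+h(s)<L$.

**Search Lemma:** If $h$ has size $S$ and there are $M$ such states, then there is a certificate for $L$ of size $S+O((M+1)|F|)$. The same holds for monotone size.

Thus, when all certificates are large, A\* needs either a large heuristic or a large search. Proofs omitted from the text are in Appendix A.

## 4. A Family of Planners

Our planners use the operations in Figure 1. Whenever an ordering is added, the order is closed under transitivity, and a child containing a cycle is discarded.

> 1. **Establish:** Select a precondition $p$ of a step $b$ that has no link. Produce one child for each provider $a$, adding $a\prec b$ and the link $(a,p,b)$. The provider is an existing step that adds $p$, or a new instance of an operator that adds $p$.
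> 2. **Protect:** Select a link $(a,p,b)$ and an operator step $t\notin\{a,b\}$ that adds or deletes $p$. Produce one child with $t\prec a$ and one with $b\prec t$.
> 3. **Order:** Select unordered steps $t$ and $b$. Produce one child with $t\prec b$ and one with $b\prec t$.
> 4. **Forget:** Produce one child, any plan obtained by removing operator steps, links or orderings.

Figure 1: Operations on plans

A *refutation with bound $L$* is a finite directed acyclic graph whose nodes carry plans. The root carries the plan consisting of start and finish. Each node is either a *cutoff*, whose plan has length at least $L$, or is assigned an operation. In the latter case its successors carry all the children of that operation, up to a specified renaming of steps. There may be no children. The bound is $\infty$ unless we say otherwise. The *size* of a refutation is the length of its description, including the problem.

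Forget and the sharing of nodes model learning from failure. The planner proves that a general plan fails and reuses this fact wherever that plan recurs. We distinguish three special classes.

- A *tree* refutation shares no nodes.
- A *plain* refutation is a tree that uses only Establish, and Protect against deleters. It is the search tree of the standard causal-link planner (McAllester & Rosenblitt, 1991; Weld, 1994) under some rule for selecting the next open precondition or threat.
- A *total-order* refutation has only plans of width at most two. This permits a totally ordered plan together with one step that is being inserted.

The two planners of Minton et al. fit this scheme.

**Translation Lemma:** Suppose that the tree of TO or UA, truncated at depth $L$, is finite and has no solution at depth less than $L$. Then it yields a tree refutation with bound $L$ whose size is polynomial in the sizes of that tree and the problem. For TO, the refutation is total-order.

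## 5. Replacing Total-Order Search by a Heuristic

A *cut* of a plan is a set of steps that contains start, omits finish, and contains every predecessor of each of its members. It describes which steps might already have been executed. A heuristic that imitates a planner must allow for every cut of the planner's plans, and this turns out to be the only cost of the imitation.

**Cut Theorem:** A refutation with bound $L$ and size $N$ whose plans have width at most $w$ yields a certificate for $L$ of size and monotone size $O(N^{w+1})$. For total-order refutations the bound is $O(N^3)$.

The heuristic value of $s$ is the value of a game played on the refutation. One player accounts for steps before $s$ and the other for steps after it. Consistency follows because the second player can absorb one additional operator into a strategy.

Goal selection and learning therefore cannot give a total-order planner more than a polynomial advantage over state-space heuristics.

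## 6. The Advantage of Partial Orders in Tree Search

A partially ordered plan can have exponentially many cuts. In a tree, however, they need not all be considered. A path from the root can enter a child other than the largest only logarithmically often, and so it suffices to keep track of logarithmically many steps at once.

**Tree Theorem:** A tree refutation with bound $\infty$ and size $N$ yields a certificate for $\infty$ of size and monotone size $N^{O(\log N)}$.

In particular, when UA exhausts its tree without finding a solution, a heuristic of quasi-polynomial size recovers all of its savings over TO. For causal-link planners and monotone heuristics, the exponent cannot be improved.

**Tree Separation Theorem:** For infinitely many $N$ there is a problem with a plain refutation of size at most $N$ for which every certificate for $\infty$ has monotone size $N^{\Omega(\log N)}$. Every total-order refutation of this problem also has size $N^{\Omega(\log N)}$.

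Once the rule for selecting preconditions and threats is fixed, the entire partial-order tree is small. This advantage therefore holds in whatever order the tree is explored.

## 7. The Role of Memory

Remembering failures does not take a total-order planner beyond the reach of small heuristics. Its effect on a partial-order planner is quite different.

Consider a conveyor that must be run twice, using the same operators on both trips. A plan can contain a causally linked chain of these operators without saying which trip it belongs to. The chain then holds a bit whose value the plan does not state. With suitable timing, one ordering constraint between two chains expresses an implication between their bits. A single plan can thus describe a computation without specifying any of its intermediate values. Since the plan is the same for all those values, its failure has to be established only once.

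**Simulation Theorem:** From a Frege refutation of a CNF $A(x,y)\wedge B(x,z)$, one can construct in polynomial time a problem and a refutation of that problem using Establish, Protect against deleters, and Forget. Any certificate for $\infty$ of size $S$ for this problem yields a separating circuit for $A,B$ of size $S+O(|B|)$. If $x$ occurs only positively in $B$, the same holds for monotone size and monotone circuits.

Our main separation follows.

**Memory Separation Theorem:**

1. There is an $\varepsilon>0$ such that, for infinitely many $N$, some problem has a refutation of size at most $N$, while every total-order refutation has size at least $2^{N^\varepsilon}$ and every certificate for $\infty$ has monotone size at least $2^{N^\varepsilon}$.
2. Unless Blum integers can be factored by polynomial-size circuits, some family of problems has polynomial-size refutations and no polynomial-size certificates for $\infty$.

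**Proof:** For the first part, apply the Simulation Theorem to the Clique Fact. This bounds the certificates, and the Cut Theorem transfers the bound to total-order refutations. For the second part, apply the Simulation Theorem to the Factoring Fact. *Q.E.D.*

## 8. Extending the Results

### 8.1 Solvable Problems

The same gaps arise in proving that a solution is optimal.

**Optimality Corollary:** Both separation theorems also hold for solvable problems, with $\infty$ replaced by the optimal solution length $L$. This length is polynomial in the size of the problem.

**Proof:** Each construction in the appendix supplies two sets of states that are hard to separate. States in the first set are reached from $I$ in $T_1$ steps, and states in the second reach the goals in $T_2$ steps. Both numbers are polynomial and depend only on the problem.

Put $L=T_1+T_2+1$. Add a sequence of $L$ new operators, each requiring a new proposition added by its predecessor, with the last adding all of $G$. Every solution must use this sequence, so the optimal length is $L$. Each Establish operation in the old refutation gains at most one child, and establishing the rest of the sequence takes that child to a cutoff. Plain refutations remain plain.

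A certificate for $L$ exceeds $T_2$ on the first set and is at most $T_2$ on the second, so one of its tests separates them. The Cut Theorem again gives the bound for total-order refutations. *Q.E.D.*

Some complexity assumption is needed for the statement about unrestricted heuristics. If NP has polynomial-size circuits, then the true goal distance, truncated at $L$, is a polynomial-size certificate.

### 8.2 Limits of the Analysis

The separating problems are artificial, and the planner is told what to select and what to forget. They show what partial orders make possible, and do not predict typical performance. Nor do partial orders dominate: their search trees can be infinite on problems with few states.

Our heuristics are functions of the problem's own states. The lower bounds do not cover path-dependent heuristics, reformulation of the problem, or pruning by symmetry or commutativity.

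The constructions use causal links, and allow an operator to delete a proposition that it does not require. We have not determined whether UA itself has a superpolynomial advantage over consistent heuristics. We also leave open whether the Tree Theorem extends to finite bounds.

## 9. Related Work

Minton et al. (1994) compare two planners under a common goal selection rule. Barrett and Weld (1994) exhibit domains that separate a causal-link planner from two particular total-order planners. Kambhampati, Knoblock and Yang (1995) organize such algorithms by their refinement operations, as we do. These comparisons concern specific algorithms, whereas our lower bounds range over all control strategies and all heuristics in the stated classes. Helmert and Röger (2008) prove lower bounds for A\* by assuming a fixed heuristic error. We restrict the cost of the heuristic instead.

Generalizing the failures of a causal-link planner is the subject of Kambhampati, Katukam and Qu (1996). Kupriyanov and Finkbeiner (2013) use related graphs of partially ordered traces to verify concurrent programs. Our refutations idealize this kind of reasoning. We know of no earlier comparison between it and heuristics given by arbitrary circuits.

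Certificates for $\infty$ are essentially the inductive certificates of Eriksson, Röger and Helmert (2017). Dold et al. (2025) certify optimality using a circuit that describes an invariant of state–cost pairs, and conjecture that their format is general. Evaluated at cost $T_1$, such a circuit would separate the two sets in Section 8.1. Under the factoring assumption, their format therefore cannot certify all our refutations with polynomial overhead.

Several of our techniques come from proof complexity. The Cut Theorem adapts feasible interpolation (Krajíček, 1997; Pudlák, 1997), with the additional requirement that one function be consistent across every transition. McMillan (2003) uses interpolants to construct invariants, and cryptographic limits on interpolation originate with Krajíček and Pudlák (1998). The Tree Theorem combines the size–width argument of Ben-Sasson and Wigderson (2001) with locally consistent families (Kolaitis & Vardi, 2000; Atserias & Dalmau, 2008). The Simulation Theorem uses the view of Frege proofs as question-asking strategies (Pudlák & Buss, 1995). Simulation after padding appears in Beame et al. (2004) and is studied by Pitassi and Santhanam (2010).

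## 10. Conclusions

Under ideal control, total-order and partial-order planning differ in whether a small state-space heuristic can replace them. For total-order refutations it always can. For partial-order trees that prove unsolvability, quasi-polynomial size suffices, and monotone heuristics sometimes need it. When partially ordered failures are remembered, monotone heuristics can need exponential size, and unrestricted ones superpolynomial size if factoring is hard.

Least commitment is usually credited with avoiding the enumeration of equivalent orderings. Our constructions identify a second benefit. A partial order lets the planner relate many earlier and later events without fixing a moment that divides them, and this can be much cheaper than describing what holds at such a moment.

## Appendix A. Proofs

### A.1 Preliminary Lemmas

**Proof of the Search Lemma:** Let $E$ be the set of states with $g+h<L$. It contains no goal state. Define $h'(s)=L-g(s)$ for $s\in E$ and $h'(s)=h(s)$ otherwise. Then $h'\ge h$, and $h'(s)\ge L-g(s)$ for every reachable $s$. Since $g(s[o])\le g(s)+1$, it follows that $h'$ is consistent and $h'(I)\ge L$. Listing $E$ gives the size bound.

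In the monotone case, let $h'(s)$ be the maximum of $h(s)$ and the values $L-g(e)$ for $s\subseteq e\in E$. Suppose that $s\subseteq e\in E$ and $o$ applies in $s$. Then $s[o]\subseteq e[o]$. Either $e[o]\in E$, or $h(s[o])\ge h(e[o])\ge L-g(e)-1$. In both cases $h'(s[o])\ge L-g(e)-1$, which gives consistency. Each test for $h'$ conjoins a test for $h$ with monotone conditions $s\not\subseteq e$. *Q.E.D.*

**Proof of the Translation Lemma:** TO and UA select a false precondition $p$ of a step $b$ and insert a new provider between $b$ and the last preceding deleter of $p$. TO then orders it against all steps. UA orders it against the steps with which it interacts, and its plans have no unordered interacting steps.

Apply Establish to $p$ and $b$. An existing provider $a$ that produces an acyclic child already precedes $b$. Since $p$ is false, some deleter lies between them in a linearization. That deleter is ordered with respect to both, so protecting the link against it produces no children.

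For a new provider, Protect against the last deleter, if there is one. Then apply Order as TO or UA would, and Forget the link. The resulting plans are the original planner's children. For TO, only the new step is ever unordered. *Q.E.D.*

### A.2 Proof of the Cut Theorem

Fix a state $s$. Two players, Past and Future, move through the refutation. A position is a node together with a cut $K$ of its plan. Play begins at the root with $K=\{\text{start}\}$.

- At **Forget**, play moves to the child, and $K$ is restricted to the remaining steps.
- At **Protect** or **Order**, Past moves if the selected step $t$ is in $K$, and Future moves otherwise. The player chooses a child in which $K$ is still a cut.
- At **Establish**, a *past reply* chooses a child whose provider is in $K$ or is new, and puts the provider in $K$. A *future reply* chooses a child whose provider is outside $K$ or is new, and leaves $K$ unchanged. If $b\in K$, Past makes a past reply. If $b\notin K$, Future either makes a future reply or *passes*. Passing is allowed only if $p\in s$, and obliges Past to make a past reply.

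Each move preserves the fact that $K$ is a cut. At a cutoff, the payoff is the number of operator steps outside $K$. The payoff is 0 if Past must move and cannot, and $\infty$ if Future must move and cannot. Future minimizes and Past maximizes. Let $h(s)$ be the value of this finite game.

*Size.* A cut is determined by its maximal steps, so each plan has at most $N^w$ cuts. For $\theta\ge1$, the test $h(s)<\theta$ uses an OR at each of Future's choices, an AND at each of Past's choices, a conjunction with the input $p$ at each pass, and constants at cutoffs. This takes $O(N^{w+1})$ gates.

*Goal states.* If $G\subseteq s$, Future always passes. Only finish remains outside $K$, so $h(s)=0$.

*The initial state.* If $s=I$, Past answers every pass with start. Then $K=\{\text{start}\}$ throughout, and Past has no other moves to make. Hence $h(I)\ge L$.

*Consistency.* Let $s'=s[o]$ with $h(s')<\infty$. Future plays the real game for $s$ while conducting an imagined game for $s'$ along the same path of nodes. In the imagined game Future follows an optimal strategy, and we supply Past's moves. Write $K$ and $K'$ for the real and imagined cuts. We maintain two conditions.

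1. $K'$ consists of $K$ and at most one further step, the *pivot*, which is an instance of $o$.
2. If a link for $p$ leads from $K$ to a step outside $K'$, then $o$ neither adds nor deletes $p$.

Forget preserves both conditions. At Establish there are three cases.

- If $b\in K$, copy Past's real reply into the imagined game.
- If $b$ is the pivot, then $p\in\mathrm{pre}(o)\subseteq s$. Pass in the real game and copy Past's reply.
- If $b\notin K'$, consult the imagined strategy. If it makes a future reply, copy that reply. If it passes, then $p\in s'$, and there are two subcases.
  - If $p\in\mathrm{add}(o)$, use the pivot as provider, creating one if there is none. This child is acyclic because $K'$ is a cut. It is a future reply in the real game and a past reply in the imagined one.
  - Otherwise $p\in s\setminus\mathrm{del}(o)$. Pass in the real game and copy Past's reply. The new link satisfies Condition 2.

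At Protect or Order, if $t\in K$, copy Past's real move. The earlier step of the added ordering is in $K$, so both cuts survive. If $t\notin K'$, copy Future's imagined move. The later step of the added ordering is outside $K'$, so again both cuts survive.

If $t$ is the pivot, we control both moves. For Order, place $b$ before $t$ if $b\in K$, and after $t$ otherwise. For Protect, Condition 2 implies that $b\in K$ or $a\notin K'$. Choose $b\prec t$ in the first case and $t\prec a$ in the second. These choices are acyclic and preserve both cuts.

The imagined Future is never stuck, so neither is the real one. If the real Past is stuck, the payoff is 0. At a cutoff, the real payoff exceeds the imagined payoff by at most one. Thus $h(s)\le1+h(s')$. *Q.E.D.*

### A.3 Proof of the Tree Theorem

The *names* are start, finish, and the Establish nodes of the tree. Each operator step is named by the node that created it. For an Establish node $e$, let $p(e)$ be the selected precondition and $c(e)$ the name of the step that needs it. The *lineage* of $e$ is $e,c(e),c(c(e)),\dots$, stopping before finish.

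A *view* in state $s$ consists of a set of names, a total preorder on that set, and a label for each Establish name $e$ in it. The label is an operator or a *mark* $\langle f\rangle$, where $f$ is in the lineage of $e$. Marked names and start are called *initial*. They are regarded as adding $s$ and having no preconditions or deletes. Informally, a mark records where a lineage reaches the state $s$. A view must satisfy three conditions.

- **(V1)** Initial names are tied with each other and lie strictly below all other names. Finish lies strictly above all others. Tied noninitial names have the same label.
- **(V2)** Suppose that $e$ and $c(e)$ are present. If $c(e)$ is marked, then $e$ has the same mark. If $e$ is marked and $c(e)$ is not, the mark is $\langle e\rangle$.
- **(V3)** Suppose that $e$ and $c(e)$ are present and that $c(e)$, as labeled, has precondition $p(e)$. Then $e<c(e)$, the name $e$ adds $p(e)$, and no name strictly between them adds or deletes $p(e)$.

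Put $k=3\lfloor\log_2N\rfloor+7$. A *family* for $s$ is a nonempty set of views in $s$, each on at most $k$ names, with two properties. It is closed under restriction, and each member on fewer than $k$ names extends within the family to any further name. Define $h(s)=0$ if $s$ has a family, and $h(s)=\infty$ otherwise.

*Size.* There are $N^{O(k)}$ candidate views. Whether a candidate is a view in $s$ is a constant or a conjunction of propositions of $s$. Start with all views, and repeatedly remove those lacking a required restriction or extension. The process stabilizes within $N^{O(k)}$ rounds, and survival in each round is an AND–OR function of survival in the previous one. A family exists exactly when the empty view survives. This gives a circuit of size $N^{O(k)}$ without negations.

*Goal states.* If $G\subseteq s$, mark each Establish name with the last member of its lineage. This gives a view on all names, whose restrictions form a family.

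*Consistency.* We transform views in $s[o]$ into views in $s$. Consider each name $e$ whose mark $\langle f\rangle$ satisfies $p(f)\in\mathrm{add}(o)$. If $e=f$, label it $o$. Otherwise give it the mark $\langle f'\rangle$, where $f'$ is the member of its lineage with $c(f')=f$. Place the names newly labeled $o$ in one tied class immediately above the remaining initial names.

Condition (V1) is immediate. For (V2), if $e$ and $c(e)$ shared a mark, they still share one unless $c(e)$ became $o$, and then $e$ receives $\langle e\rangle$. If only $e$ was marked, it keeps $\langle e\rangle$ or becomes $o$.

For (V3), first suppose that $c(e)$ became $o$. Then $e$ is initial, $p(e)\in\mathrm{pre}(o)\subseteq s$, and nothing lies between them. Otherwise (V3) applied before the transformation, and only the case in which $e$ had mark $\langle e\rangle$ needs checking. In that case $p(e)\in s[o]$. If $o$ adds $p(e)$, then $e$ became $o$, and the names between $e$ and $c(e)$ are unchanged. If not, then $p(e)\in s\setminus\mathrm{del}(o)$, and the only new names between them are labeled $o$.

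The transformation commutes with restriction, so it maps families to families. Hence $h(s)\le h(s[o])$.

*The initial state.* Suppose that $I$ has a family. A member $V$ on at most $k-4$ names *forces* a statement about at most four names if the statement holds in every member that extends $V$ and contains those names. It forces a conjunction if it forces each conjunct. Because $V$ extends to any four names, forced strict orderings are transitive and acyclic.

Say that $V$ forces a plan if it forces all of the following:

- each operator step has its proper label, and distinct steps are not tied;
- every ordering of the plan holds;
- for each link $(a,p,b)$ and each name, that name is not an adder or deleter of $p$ strictly between $a$ and $b$.

The empty view forces the root plan. We descend the tree while maintaining a view $V$ that forces the current plan. At Forget, $V$ is unchanged.

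The *outcomes* of Order or Protect are its two orderings. The outcomes of an Establish node $e$ are "$e$ is tied with $a$", for each existing step $a$, and "$e$ has label $o$ and is tied with no existing step", for each operator $o$. If a view forces the plan and an outcome, then the corresponding child exists and is forced. For Establish this follows from (V1) and (V3), applied to $e$, its consumer, the step tied with $e$ if there is one, and a possible threat.

Call a child with a largest subtree *heavy*. If $V$ forces its outcome, move there. Otherwise, we extend $V$ by at most three names to force a different outcome. The same extensions apply when the node has no children, in which case there is no heavy outcome to falsify.

For Order or Protect, extend $V$ to the steps involved so that the heavy outcome fails. Since the plan is forced, one of the two orderings holds.

For Establish, extend $V$ by $e$ and at most one step so that a conjunct of the heavy outcome fails. If the result contains a step tied with $e$, or can be extended by one, use that tie. Otherwise it forces $e$ to be tied with no step. In particular $e$ is not initial, so its label is an operator. Either way an outcome is forced, and it is not the heavy one.

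Each move to a child that is not heavy at least halves the subtree. So $V$ never needs more than $3\lfloor\log_2N\rfloor+3=k-4$ names. The descent therefore continues forever, which is impossible in a finite tree. Hence $h(I)=\infty$. *Q.E.D.*

### A.4 Conveyor Problems

Both separations start from a CNF and use the following components.

**Milestones.** A milestone $\mu$ has propositions $\mathit{fresh}(\mu)$ and $\mathit{done}(\mu)$. Each of its operators requires and deletes $\mathit{fresh}(\mu)$ and adds $\mathit{done}(\mu)$. We write $\nu\lhd\mu$ when the operators of $\mu$ also require $\mathit{done}(\nu)$.

Each variable $v$ is a milestone with two operators, $\mathrm{set}(v)$ and $\mathrm{set}(\neg v)$. For a literal $\lambda$, the operator $\mathrm{set}(\lambda)$ adds $\mathit{sat}(C)$ for every clause $C$ containing $\lambda$. Every other milestone has one operator and is called *fixed*. The initial state consists of the $\mathit{fresh}$ propositions, which no operator adds. The goals are all the $\mathit{done}$ and $\mathit{sat}$ propositions.

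**Conditions.** For fixed milestones $\nu,\mu$, the condition "$\lambda\Rightarrow\nu$ before $\mu$" is a new proposition. It is required by $\mu$, and is added by $\nu$ and by $\mathrm{set}(\neg\lambda)$.

**Conveyors.** A conveyor $\rho$ has stations $l=1,\dots,m$ and trips $i=0,\dots,d-1$. Each *window* $(\rho,l,i)$ has two fixed milestones, open and close. Each station has a move operator, which is not a milestone and is shared by all trips. In addition to the milestone conventions, these operators have the following preconditions and effects.

| Operator | Requires | Adds | Deletes |
|---|---|---|---|
| $\mathrm{open}(\rho,l,i)$ | | $\mathit{go}(\rho,l)$ | $\mathit{at}(\rho,l)$ |
| $\mathrm{move}(\rho,l)$ | $\mathit{go}(\rho,l)$, and $\mathit{at}(\rho,l-1)$ if $l>1$ | $\mathit{at}(\rho,l)$ | |
| $\mathrm{close}(\rho,l,i)$ | $\mathit{at}(\rho,l)$ | | $\mathit{go}(\rho,l)$ |

The *round* of window $(\rho,l,i)$ is $l+i$. One window *precedes* another if its round is smaller, or if they share a conveyor and a round and its trip is smaller. Within a window we put open $\lhd$ close. If one window precedes another, both milestones of the first are related by $\lhd$ to both milestones of the second.

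A step lies *in* a window if it is ordered between that window's open and close steps. A *chain* for $\rho$ consists of steps $a_l=\mathrm{move}(\rho,l)$, for $1\le l\le m$, with links $(a_l,\mathit{at}(\rho,l),a_{l+1})$. It is *pinned to trip $i$* if every $a_l$ lies in window $(\rho,l,i)$.

We use the procedures below. Each is a tree of polynomially many Establish and Protect operations, and its *survivors* are the leaves not yet refuted. A listed survivor may be absent because it is cyclic, which only shortens the refutation.

- **Duplicate.** Suppose that a plan has two steps for one milestone. Establish $\mathit{fresh}$ for both, necessarily from start. Protecting each link against the other step orders each step before the other, so nothing survives. We silently apply this procedure to every child that duplicates a milestone.
- **Enforce.** Suppose that a plan has steps for $\nu$ and $\mu$. If $\nu\lhd\mu$, establish $\mathit{done}(\nu)$ for $\mu$. If there is a condition "$\lambda\Rightarrow\nu$ before $\mu$" and the plan contains $\mathrm{set}(\lambda)$, establish that condition for $\mu$. In either case every provider except the existing $\nu$ is a duplicate, so the survivor has $\nu\prec\mu$.
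- **Query.** If the plan has no step for $v$, establish the goal $\mathit{done}(v)$. There is one survivor for each value of $v$.
- **Clash.** If the plan's set steps falsify a clause $C$, establish the goal $\mathit{sat}(C)$. Every provider is a duplicate, so nothing survives.

Each refutation begins by establishing the goal $\mathit{done}(\mu)$ for every fixed milestone and enforcing $\lhd$ among these milestones. There is one survivor. We call its steps and orderings the *skeleton*. The remaining procedures assume that the skeleton is present.

- **Build.** Suppose that the plan has no move steps for $\rho$, and that $b$ requires $\mathit{at}(\rho,m)$. Establish this precondition, followed by the $\mathit{at}$ preconditions of the new steps down to station 2. The survivor has a chain linked to $b$.
- **Anchor.** Suppose also that $\mathrm{open}(\rho,m,i)\prec b\preceq\mathrm{close}(\rho,m,i)$. Protect the link into $b$ against that open step. In the survivor, $a_m$ lies in window $(\rho,m,i)$.
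- **Locate.** Establish $\mathit{go}(\rho,l)$ for $a_l$. The provider is some $\mathrm{open}(\rho,l,j)$. Protect the link against $\mathrm{close}(\rho,l,j)$. For each trip $j$ there is one survivor, with $a_l$ in window $(\rho,l,j)$.
- **Propagate.** Suppose that $a_{l+1}$ lies in window $(\rho,l+1,i)$, and Locate $a_l$ at trip $j$. If $j>i$, then $(\rho,l+1,i)$ precedes $(\rho,l,j)$, giving a cycle. If $j<i$, then $\mathrm{open}(\rho,l,i)$ is ordered between $a_l$ and $a_{l+1}$ and deletes their link's proposition, so Protect leaves no child. Only $j=i$ survives. Repeating this from station $m$ downward pins the chain.

### A.5 Proof of the Simulation Theorem

We first describe a way of reasoning with Boolean *registers*, and then implement the registers by conveyors.

A *guard* is a triple $(\rho,\lambda,\sigma)$ with distinct registers $\rho,\sigma$ and a literal $\lambda$. It stands for the implication $\rho\wedge\lambda\to\sigma$. A *record* lists some literals, some *present* registers, values for some of these registers, and some guards between present registers. The following moves are allowed.

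1. *Query* a variable not in the record, branching on its value.
2. *Create* an absent register with a chosen value.
3. *Read* a present register with no recorded value, branching on its value.
4. *Assert* a guard whose registers and variable have recorded values that satisfy it.
5. *Drop* entries. Dropping a register also drops every entry that mentions it.
6. *Stop*, if the recorded values falsify a clause of $A\wedge B$ or a recorded guard.

A *strategy* is a finite acyclic graph of such moves that begins with the empty record and stops on every path. Below, a query or read is skipped if its answer is already recorded.

**Register Lemma:** A Frege refutation can be converted in polynomial time into a strategy.

**Proof:** *Questions about formulas.* We first form a decision tree that asks for truth values of formulas, never repeating a question on a path. Ask about the lines of the refutation in order, until one is answered 0. If that line is a clause of $A\wedge B$, end the path. Otherwise it was inferred by a rule whose premises were answered 1. Ask about the instances of all subformulas of that rule's scheme. There are constantly many, and by soundness the answers violate the truth table of some connective. If all lines are answered 1, treat the last line $v\wedge\neg v$ in the same way.

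The tree has linearly many nodes. At each leaf, either a clause has answer 0, or some formula's answer disagrees with the answers for its immediate subformulas.

*Programs.* Give each queried formula its own branching program, with a source and sinks 0 and 1. For a variable, use one test. For a negation, exchange the sinks. For $\psi\wedge\chi$, take copies of the programs for $\psi$ and $\chi$, identify the 1-sink of the first with the source of the second, and identify their 0-sinks. Disjunction is dual. Program nodes are registers, and edges, labeled by literals, are guards.

A *witness* for $\varphi=b$ is the following part of a record. All registers and guards of the program for $\varphi$ are present, the source has value 1, and sink $1-b$ has value 0. No other values are recorded. A node of the decision tree is represented by the witnesses for its previous answers.

*Asking a question.* Create every register of the program with value 0. For each guard in turn, query its variable, assert it, and drop the literal, so that the two branches rejoin.

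For a program node $u$, let $J(u)$ consist of all the registers, all guards except those entering $u$, the value 0 for both sinks, and the value 1 for the source unless $u$ is the source. Drop entries to reach $J(\text{source})$.

From $J(u)$, drop $u$ and create it again with value 1. Every guard entering $u$ now holds. Assert these guards one at a time, obtaining the necessary values and then dropping the newly obtained ones so that the branches rejoin.

If $u$ is sink $b$, dropping its value leaves a witness for $\varphi=b$. Otherwise query the variable tested at $u$, and let $u'$ be the end of the edge whose literal is true. The other outgoing guard holds because its literal is false, so read its target and assert it. Then drop entries to reach $J(u')$.

We use one strategy node for each $J(u)$. The program is acyclic, so this part of the strategy is acyclic and has polynomial size.

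*Closing a leaf.* Suppose that a record contains a witness and $u=1$ for an inner node $u$ of its program. Query the variable at $u$ and read the end $u'$ of the true edge. The value 0 violates a guard, so only $u'=1$ continues. We can thus advance a marker from the source, dropping the literals and intermediate values behind it. If the marker reaches the sink recorded as 0, we stop.

For a clause with answer 0, advance the marker while retaining the literals. A true literal leads to the 1-sink, where we stop. On the remaining path the clause is falsified, and again we stop.

For a disagreement at $\varphi=\psi\wedge\chi$, advance two markers together, one in the program for $\psi$ and one in its copy within the program for $\varphi$. They use the same queried literals and occupy corresponding nodes, so only polynomially many records occur. A branch continues only if the first marker reaches the sink given by the answer for $\psi$. If that answer is 1, continue in the same way with $\chi$. The marker for $\varphi$ then reaches the sink prescribed by the truth table, which is the sink recorded as 0. Disjunction is dual, and negation needs only the first stage. *Q.E.D.*

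**The problem.** Number the strategy's guards $2,\dots,m$, so that those whose literals involve $x$ or $y$ are numbered at most $r_0$ and those involving $z$ are numbered above $r_0$. Form the conveyor problem for $A\wedge B$ with one conveyor per register, $m$ stations and two trips. For guard $(\rho,\lambda,\sigma)$ with number $r$, add the conditions

$$\lambda\Rightarrow \mathrm{close}(\sigma,r,0)\text{ before }\mathrm{open}(\rho,r-1,1),$$
$$\neg\lambda\Rightarrow \mathrm{close}(\rho,r-1,1)\text{ before }\mathrm{open}(\sigma,r,0).$$

Both windows belong to round $r$.

**The refutation.** Represent a record by the plan containing:

- the skeleton, and a step $\mathrm{set}(\lambda)$ for each recorded literal;
- a chain $a^\rho_1,\dots,a^\rho_m$ for each present register $\rho$, pinned to trip $i$ if $\rho=i$ is recorded;
- the ordering $a^\rho_{r-1}\prec a^\sigma_r$ for each recorded guard $(\rho,\lambda,\sigma)$ with number $r$.

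Its only links are those within chains. We implement each move and then Forget down to the plan of the next record.

A query is implemented by Query, and a drop by Forget. To create $\rho=i$, Build a chain for $\mathrm{close}(\rho,m,i)$, then Anchor and Propagate. To read $\rho$, Locate $a^\rho_m$ and Propagate.

Consider asserting guard $r$. The step $a^\rho_{r-1}$ lies in a window of round $r-1$ or $r$, according as $\rho$ is 0 or 1. Likewise $a^\sigma_r$ lies in round $r$ or $r+1$. The required ordering therefore already holds unless $\rho=1$ and $\sigma=0$. In that case $\neg\lambda$ is recorded, and enforcing the second condition supplies the ordering.

A stop at a falsified clause is implemented by Clash. At a falsified guard we have $\rho=1$, $\sigma=0$ and $\lambda$. Enforcing the first condition would give $a^\sigma_r\prec a^\rho_{r-1}$, contradicting the recorded ordering, so nothing survives.

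Replacing the strategy's moves in this way gives a refutation of polynomial size.

**The separating circuit.** To *run* a window is to execute its open, move and close operators consecutively. Within a round, precedence relates only windows of the same conveyor. Once the variable of the round's guard has been set, one of the guard's conditions is already supplied, and the other orders two windows on different conveyors. Hence the windows of each round can be run in some order. The precondition $\mathit{at}(\rho,l-1)$ of a move is available, because a window at that station was run in the previous round and every completed window there leaves it true.

Suppose that $A(\alpha,\beta)$ holds. Set $x$ to $\alpha$ and $y$ to $\beta$, and run all rounds through $r_0$. In the resulting state:

- the $\mathit{fresh}$, $\mathit{done}$, $\mathit{go}$ and $\mathit{at}$ propositions have values independent of $\alpha$ and $\beta$;
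- the conditions of guards numbered at most $r_0$ are true, and the other conditions are false;
- $\mathit{sat}(C)$ is true for every clause of $A$;
- for a clause of $B$, $\mathit{sat}(C)$ is the disjunction of its $x$-literals under $\alpha$.

A clause occurring in both $A$ and $B$ is treated as two clauses. This description does not involve $\beta$, and we use it to define a state $s(\alpha)$ for every $\alpha$.

If $A(\alpha,y)$ is satisfiable, then $s(\alpha)$ is reachable, so a certificate for $\infty$ has $h(s(\alpha))=\infty$. If $B(\alpha,\gamma)$ holds, then setting $z$ to $\gamma$ and running the remaining rounds reaches the goals from $s(\alpha)$, so $h(s(\alpha))<\infty$. The test $h(s(\alpha))<\infty$ therefore separates the pair. Computing $s(\alpha)$ takes $O(|B|)$ gates, and needs no negations if $x$ is positive in $B$. *Q.E.D.*

### A.6 Proof of the Tree Separation Theorem

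Let $\Psi$ be an unsatisfiable 3-CNF over $n$ variables, not all of which need occur. Introduce a variable $x(C,\mathbf i)$ for each clause $C$ and each tuple $\mathbf i$ assigning an index $i_u\in\{0,\dots,d-1\}$ to every variable $u$ of $C$. There are two kinds of assignment to $x$.

- For a table of bits $\beta(u,i)$, let $\alpha_\beta(C,\mathbf i)=1$ exactly when the values $\beta(u,i_u)$ satisfy $C$.
- For a list of indices $\gamma_u$, let $\alpha_\gamma(C,\mathbf i)=1$ exactly when $i_u=\gamma_u$ for all $u$ in $C$.

**Lifting Fact** (Garg, Göös, Kamath, & Sokolov, 2020): There is a constant $\Delta$ such that, for $d=n^\Delta$, every monotone circuit accepting all $\alpha_\gamma$ and rejecting all $\alpha_\beta$ has size $n^{\Omega(W)}$. Here $W$ is the minimum clause width of a resolution refutation of $\Psi$.

This is the circuit form of their lifting theorem for triangle-dags. A coordinate on which $\alpha_\gamma$ is 1 and $\alpha_\beta$ is 0 identifies a clause falsified by the assignment $u\mapsto\beta(u,\gamma_u)$.

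Choose $\Psi$ so that only $k=\lfloor\log_2n\rfloor$ variables occur and $W=\Omega(k)$. Random 3-CNFs of sufficiently large constant density provide such formulas (Ben-Sasson & Wigderson, 2001). From now on, $u$ ranges over these $k$ variables.

**The problem.** For each $(C,\mathbf i)$, let $A$ contain the clause $\neg x(C,\mathbf i)\vee C'$, where $C'$ results from $C$ by replacing each $u$ with a variable $y(u,i_u)$. Let $B$ contain $\bigvee_i z(u,i)$ for each $u$, and $x(C,\mathbf i)\vee\bigvee_{u\text{ in }C}\neg z(u,i_u)$ for each $(C,\mathbf i)$.

Form the conveyor problem for $A\wedge B$ with one conveyor per $u$, $d$ trips and $m=d+1$ stations. Make three additions.

- For $b\in\{0,1\}$, an operator $\mathrm{stamp}(u,b)$ requires $\mathit{ink}(u,b)$ and adds $\mathit{at}(u,0)$. The operator $\mathrm{move}(u,1)$ requires $\mathit{at}(u,0)$, and each $\mathrm{open}(u,1,i)$ deletes it.
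- Setting $y(u,i)$ to $b$ adds $\mathit{ink}(u,b)$. Each $\mathrm{close}(u,1,i)$ deletes both inks of $u$. We put $\mathrm{open}(u,1,i)\lhd y(u,i)\lhd\mathrm{close}(u,1,i)$.
- A fixed milestone $\mathrm{probe}(u)$ requires $\mathit{at}(u,m)$. For each $i$ there are conditions "$z(u,i)\Rightarrow\mathrm{open}(u,m,i)$ before $\mathrm{probe}(u)$" and "$z(u,i)\Rightarrow\mathrm{probe}(u)$ before $\mathrm{close}(u,m,i)$".

**The refutation.** Construct the skeleton. For each $u$, Build a chain for $\mathrm{probe}(u)$ and establish $\mathit{at}(u,0)$ for its first step. The provider is $\mathrm{stamp}(u,\delta_u)$ for a bit $\delta_u$. This leaves $2^k\le n$ survivors. In each, choose a clause $C$ of $\Psi$ that $\delta$ falsifies, and do the following for each variable $u$ of $C$.

1. Establish the goal $\mathit{sat}(\bigvee_i z(u,i))$. This introduces $\mathrm{set}(z(u,i))$ for one of $d$ indices $i=i_u$.
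2. Enforce the two conditions for $z(u,i)$, then Anchor and Propagate. The chain is now pinned to trip $i$.
3. Protect the link for $\mathit{at}(u,0)$ against $\mathrm{open}(u,1,i)$. The stamp now lies in window $(u,1,i)$.
4. Establish the stamp's ink. The provider sets some $y(u,j)$ to $\delta_u$. Enforce its two $\lhd$ relations, placing it in window $(u,1,j)$. If $j>i$, there is a cycle. If $j<i$, then $\mathrm{close}(u,1,j)$ deletes the ink between the provider and the stamp, so Protect leaves no child. Thus only $j=i$ survives.

Finally, Query $x(C,\mathbf i)$. If it is true, a clause of $A$ is falsified, and if it is false, a clause of $B$ is falsified. Apply Clash in both cases.

No precondition is established twice on a branch, and neither Forget nor Order is used. The refutation is plain, and its size is at most $N=2^kd^3n^{O(1)}=n^{O(1)}$.

**The lower bound.** The first-station windows belong to rounds at most $d$, and the last-station windows belong to later rounds. Given $\beta$, set $x$ to $\alpha_\beta$ and run the first $d$ rounds. In window $(u,1,i)$, set $y(u,i)$ to $\beta(u,i)$ and apply the corresponding stamp before the move.

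Afterward all inks and conditions are false, every $\mathit{at}(u,0)$ is true, and all clauses of $A$ are satisfied. As in A.5, the state is $s(\alpha_\beta)$ for a map $s$ whose coordinates are constants or variables $x(C,\mathbf i)$.

From $s(\alpha_\gamma)$, set $z(u,i)$ true exactly when $i=\gamma_u$. Run the remaining rounds, executing $\mathrm{probe}(u)$ just before $\mathrm{close}(u,m,\gamma_u)$. This reaches the goals.

For any certificate for $\infty$, the test $h(s(\alpha))<\infty$ therefore accepts every $\alpha_\gamma$ and rejects every $\alpha_\beta$. By the Lifting Fact, its monotone size is $n^{\Omega(\log n)}=N^{\Omega(\log N)}$. The Cut Theorem gives the bound for total-order refutations. *Q.E.D.*
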